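\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\M{{\mathsf M}}
\def\Q{{\mathsf Q}}
\def\X{{\mathcal X}}
\def\oR{\overline{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Sharp R\'enyi delocalization of bias]{Sharp R\'enyi delocalization of bias in Langevin Monte Carlo under a log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study low-dimensional marginals of the unadjusted Langevin algorithm with step size $h$, for targets with sparse interactions. Lacker and Zhou bounded the bias of $k$ coordinates by $O(hk)$ in relative entropy, assuming a log-Sobolev inequality, a Lipschitz gradient, and a uniform transport inequality for conditional laws. We remove the last assumption, and we prove that the R\'enyi divergences of order $q$, in both directions, are $O(qh^2k)$ for all $q$ up to order $1/h$. The dependence on $(q,h,k)$ and the range of $q$ are optimal, and the ambient dimension does not appear. As a consequence we obtain relative error bounds for rare events and pointwise bounds for marginal log-densities. The proof combines a local corrector for the Euler step with a hypercontractive estimate for sup-convolutions weighted by graph distance.
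\end{abstract}

\maketitle

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability density on $\R^n$. Langevin Monte Carlo (LMC) with step size $h>0$ is the Markov chain
\begin{equation}\label{LMC}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt{2h}\,\xi_k,
\end{equation}
driven by independent standard Gaussian vectors $\xi_k$. Its invariant law $\pi_h$ differs from $\pi$, and the discrepancy grows with $n$ even when $\pi$ is a product measure.

Often only a few coordinates are of interest. For $u\subset[n]=\{1,\dots,n\}$, let $\rho^u$ be the law of $x_u=(x_i)_{i\in u}$ under a measure $\rho$. Chen, Cheng, Niles-Weed, and Weare \cite{CCNW} discovered that for strongly log-concave targets with sparse interactions, the Wasserstein distance between $\pi_h^u$ and $\pi^u$ is governed by $|u|$, up to powers of $\log n$. They called this \emph{delocalization of bias}. Lacker and Zhou \cite{LZ} then proved the dimension-free relative entropy bound
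\begin{equation}\label{LZbound}
H(\pi_h^u\,|\,\pi^u)\le Ch|u|.
\end{equation}
In place of convexity they assume a log-Sobolev inequality for $\pi$ and a transport inequality for its conditional laws, uniformly over the conditioning.

We strengthen this theorem in three ways:
\begin{enumerate}
\item We assume nothing about conditional laws. Apart from sparsity, our hypotheses are those of the usual full-dimensional theory \cite{VW}. They allow conditional laws with arbitrarily distant modes.
\item We replace \eqref{LZbound} by the bound $Cqh^2|u|$ for the R\'enyi divergences of order $q$ in both directions, valid for $q\lesssim1/h$. This is sharp. It controls rare events and marginal densities in relative terms, which a bound on relative entropy cannot do.
\item We admit a wider range of exponentially growing graphs, and our dynamic estimates allow a deterministic starting point.
\end{enumerate}

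\subsection{Main results for sparse interactions}

As in \cite{LZ}, join distinct $i,j\in[n]$ by an edge when the weak derivative $\partial_{ij}V$ does not vanish identically. Let $\dist$ be the graph distance, and set
\[
N_k(u):=\{j:\dist(j,u)\le k\},\qquad N(i):=N_1(\{i\}),\qquad d:=\max_i|N(i)|.
\]
Thus $\partial_iV$ is a function of $x_{N(i)}$. For probability measures with $f=d\rho/d\rho'$ and for $q>1$, write
\[
H(\rho\,|\,\rho')=\int\log f\,d\rho,\qquad \mathcal I(\rho\,|\,\rho')=\int|\nabla\log f|^2d\rho,\qquad R_q(\rho\,|\,\rho')=\frac1{q-1}\log\int f^q\,d\rho',
\]
with the value $+\infty$ when these are undefined. Put $R_1=H$ and
\[
\oR_q(\rho,\rho'):=\max\{R_q(\rho\,|\,\rho'),\,R_q(\rho'\,|\,\rho)\}.
\]
We work under two assumptions:
\begin{enumerate}
\item[(LSI)] For some $\alpha>0$, we have $2\alpha H(\rho\,|\,\pi)\le\mathcal I(\rho\,|\,\pi)$ for all probability measures $\rho$.
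\item[(Lip)] The gradient $\nabla V$ is $\beta$-Lipschitz.
\end{enumerate}
They force $\kappa:=\beta/\alpha\ge1$, since the variance of a coordinate is at most $1/\alpha$ by Poincar\'e and at least $1/\beta$ by Cram\'er--Rao. The first result concerns graphs of polynomial growth.

\begin{theorem}\label{th:poly}
Assume (LSI) and (Lip), and suppose that for some $c,p\ge1$,
\[
\max_i|N_{k+1}(i)|\le c(1+k^p),\qquad\forall k\ge0.
\]
There are $C,h^*>0$ such that LMC has a unique invariant law $\pi_h$ for $0<h\le h^*$, and
\begin{equation}\label{main}
\oR_q(\pi_h^u,\pi^u)\le Cqh^2|u|,\qquad\forall u\subset[n],\ \ 1\le q\le h^*/h.
\end{equation}
With a constant $K$ depending only on $c$, one can take
\[
C=K\,\Gamma(p+1)(2\kappa)^{p+1}\beta^2,\qquad h^*=\frac1{K\beta\sqrt\kappa}.
\]
\end{theorem}

Theorem 1.1 of \cite{LZ} makes the same assumptions and one more: for some $\gamma<\infty$, every conditional law $m$ of $x_{N_1(u)\setminus u}$ given $x_u$ under $\pi$ satisfies
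\begin{equation}\label{condT}
W_1^2(\rho,m)\le\frac{2\gamma}\alpha H(\rho\,|\,m),\qquad\forall\rho.
\end{equation}
For fixed $(c,p)$, its bound on $H(\pi_h^u\,|\,\pi^u)$ has order $\kappa(1+\gamma\kappa^2)^p\beta h|u|$, for $\beta h\lesssim1/\kappa$. The case $q=1$ of Theorem \ref{th:poly} gives $\kappa^{p+1}(\beta h)^2|u|$, for $\beta h\lesssim1/\sqrt\kappa$. No third derivative of $V$ is needed for the extra power of $h$.

Exponential growth is also permitted.

\begin{theorem}\label{th:exp}
Assume (LSI) and (Lip), and suppose that for some $c,r\ge1$,
\[
r<1+\frac1\kappa,\qquad\max_i|N_{k+1}(i)|\le cr^k,\quad\forall k\ge0.
\]
Then the conclusion of Theorem \ref{th:poly} holds with the same $h^*$ and with $C=K\kappa\beta^2/(1-\kappa(r-1))$.
\end{theorem}

In \cite[Theorem 1.2]{LZ} the condition is $r<1+1/(\gamma\kappa^2)$. Our range contains that one whenever the graph has an edge. Indeed, \eqref{condT} bounds conditional variances by $\gamma/\alpha$, and these are at least $1/\beta$, so $\gamma\ge1/\kappa$.

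Taking $q$ as large as possible in \eqref{main} gives multiplicative estimates.

\begin{corollary}\label{co:rare}
In the setting of either theorem there is $C'$, depending only on $(C,h^*,\beta)$, such that for $h\le h^*/2$, nonempty $u\subset[n]$, Borel $A\subset\R^u$ with $\pi^u(A)>0$, and $x\in\R^u$,
\begin{align}
\Big|\log\frac{\pi_h^u(A)}{\pi^u(A)}\Big|&\le C'h\Big(|u|+\log\frac1{\pi^u(A)}\Big),\label{rare}\\
\Big|\log\frac{\pi_h^u(x)}{\pi^u(x)}\Big|&\le C'h\Big(|u|\log\frac1{\beta h}+\log\frac{\beta^{|u|/2}}{\pi^u(x)}\Big).\label{pointwise}
\end{align}
\end{corollary}

For fixed $|u|$, events of probability $e^{-o(1/h)}$ therefore have vanishing relative bias as $h\to0$, uniformly in $n$. The bound \eqref{pointwise} controls the free energy $-\log\pi^u$ at every point.

We do not track the dependence of $K$ on the degree, and we do not claim that the powers of $\kappa$ or the threshold for $r$ are optimal. The dense, weakly interacting models of \cite{LZ} are not treated here.

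\subsection{Two examples}

The standard Gaussian shows that \eqref{main} is sharp. In this case $\pi_h=\mathcal N(0,(1-h/2)^{-1}I)$, and for $1<q<2/h$,
\[
R_q(\pi_h^u\,|\,\pi^u)=\frac{|u|}{2(q-1)}\sum_{k\ge2}\frac{q^k-q}{k}\Big(\frac h2\Big)^k\ge\frac{qh^2|u|}{16}.
\]
The divergence is infinite for $q\ge2/h$.

Next we show that \eqref{condT} does not follow from our assumptions. On $\R^2$, let
\[
\Phi(a,y)=\frac{a^4+y^4}{1+a^2+y^2},\qquad\Phi_0(a,y)=\frac{a^4+y^4}{a^2+y^2}.
\]
Then $\nabla^2\Phi$ is bounded and $0\le\Phi_0-\Phi\le1$. In polar coordinates $\Phi_0=\varrho^2f(\theta)$, with $f$ smooth and $1/2\le f\le1$. The Lipschitz map $(\varrho,\theta)\mapsto(\varrho/\sqrt{f(\theta)},\theta)$ sends the Gaussian density proportional to $e^{-\varrho^2}$ to one proportional to $fe^{-\Phi_0}$. By Holley--Stroock, $e^{-\Phi}$ satisfies a log-Sobolev inequality. Now set
\[
V(x,y)=\sum_{i=1}^m\Phi(x_i-\tfrac12x_{i-1},\,y_i),\qquad x_0:=0.
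\]
This $\pi$ is a $2$-Lipschitz linear image of a product measure, and its graph is connected with linear growth. Theorem \ref{th:poly} thus applies uniformly in $m$. Given $x$, the law of $t=y_1/x_1$ is symmetric, with density proportional to $\exp(-x_1^2\frac{1+t^4}{1+t^2}+O(1))$. It concentrates on $t^2=\sqrt2-1$ as $x_1\to\infty$. The conditional variance of $y_1$ is therefore unbounded, and \eqref{condT} fails for every $\gamma$.

\subsection{Related literature and methods}

Delocalization in Wasserstein distance has been extended to Hamiltonian and underdamped schemes \cite{CCNW2} and to ridge-separable models \cite{CPW}, in both cases under strong convexity. Marginals of graphical models are compared by Stein's method in \cite{CLT}. For the full distribution, R\'enyi bounds under (LSI) appear in \cite{VW,CELSZ}, and entropy bounds of order $h^2$ under a Lipschitz Hessian appear in \cite{MFWB}. Pedrotti and Whalley \cite{PW} recently proved $W_2(\pi_h,\pi)\le6h\sqrt{\kappa\beta n}$ for strongly convex $V$ under (Lip) alone.

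The proof in \cite{LZ} differentiates each marginal entropy, and \eqref{condT} is what closes the resulting hierarchy. We do not evolve marginals. We first build a measure $\mu$ near $\pi$ which is invariant for LMC up to a displacement of order $h^2$ per coordinate. This is in the spirit of postprocessed integrators \cite{Vilmart}. It rests on the discrete Poisson equation used in \cite{PW}, with the heat semigroup in place of the Langevin semigroup so that the solution is local and Lipschitz.

We then follow a test function of $x_u$ backward in time. Old displacements are forgotten by hypercontractivity, and recent ones far from $u$ have no time to reach it. Pairing a log-Sobolev inequality with finite speed of propagation is classical for spin systems \cite{SZ}, and it is used in \cite{CLMP} to prove stability of local observables. We implement it with sup-convolutions, drawing on \cite{BobkovGL} and on the shifted divergence arguments of \cite{AC1,AC3}, and with exponential weights of Combes--Thomas type. Only the log-Sobolev inequality of the full measure enters.

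\subsection{Organization of the rest of the paper}

Section \ref{se:first} collects standard facts and introduces a norm for coordinatewise errors. Section \ref{se:onestep} constructs $\mu$. Section \ref{se:main} proves a dynamic estimate on arbitrary graphs, which implies Theorems \ref{th:poly} and \ref{th:exp}. Section \ref{se:cor} proves Corollary \ref{co:rare}.

\section{First steps of the proof}\label{se:first}

The substitution $x\mapsto\sqrt\beta x$ turns $(\alpha,\beta,h)$ into $(1/\kappa,1,\beta h)$ and preserves divergences. \emph{In the proofs we take $\beta=1$}, so that $\alpha\le1$, and we write $b=\nabla V$. From now on $K$ denotes a constant depending only on $d$, which may increase from line to line. We always assume $h\le1/K$, and in particular $h\le10^{-3}$. Let $P_t=e^{t\Delta}$, so that $mP_t=m*\mathcal N(0,2tI)$ for a measure $m$.

We use three groups of known facts. First, suppose $m$ satisfies the log-Sobolev inequality with constant $a$. Then so do its marginals, and
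\begin{equation}\label{WI}
W_2^2(\rho,m)\le\frac2aH(\rho\,|\,m)\le\frac1{a^2}\mathcal I(\rho\,|\,m).
\end{equation}
The log-Sobolev inequality passes to $L$-Lipschitz images of $m$ with constant $a/L^2$, to $mP_t$ with constant $(a^{-1}+2t)^{-1}$, and to the measure proportional to $e^fm$ with constant $ae^{-(\sup f-\inf f)}$. See \cite{OV,BobkovGL,BGL,VW}.

Second, $R_q$ is nondecreasing in $q$, decreases under Markov kernels, and is jointly lower semicontinuous for weak convergence \cite{vEH}. Cauchy--Schwarz gives $R_q(\rho\,|\,\rho')\le\frac{q-1/2}{q-1}R_{2q}(\rho\,|\,m)+R_{2q-1}(m\,|\,\rho')$, and hence
\begin{equation}\label{triangle}
\oR_q(\rho,\rho')\le2\oR_{2q}(\rho,m)+2\oR_{2q}(m,\rho'),\qquad q\ge2.
\end{equation}

Third, we use the superposition principle \cite[Theorem 8.2.1]{AGS}. Let $(m_t)_{t\in[0,T]}$ be a weakly continuous curve of probability measures solving $\partial_tm_t+\nabla\cdot(v_tm_t)=0$, with $\int_0^T\!\int|v_t|^2dm_t\,dt<\infty$. Then there is a process with $\X_t\sim m_t$ and $\X_t=\X_0+\int_0^tv_s(\X_s)\,ds$ for all $t$.

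The following norm measures the size per coordinate of a random vector $\xi$ in $\R^n$. Let $\|\xi\|_*$ be the infimum of the $a>0$ such that
\begin{equation}\label{norm}
\log\E\exp\Big(a^{-2}\sum_jw_j\xi_j^2\Big)\le\sum_jw_j,\qquad\forall w\in[0,1]^n.
\end{equation}
It depends only on the law of $\xi$, and it is monotone in each $|\xi_j|$. By convexity it obeys the triangle inequality, and $\|\int_0^T\xi_t\,dt\|_*\le Ta$ if $\|\xi_t\|_*\le a$ for a.e.\ $t$. The vector of ones has norm $1$, and Jensen's inequality gives $\E\xi_j^2\le\|\xi\|_*^2$.

\begin{lemma}\label{le:norm}
Let $\xi,\eta$ be random vectors. The hypotheses in (a)--(c) are assumed for every $j$.
\begin{enumerate}
\item[(a)] If $\eta_j^2\le\E[\xi_j^2\,|\,\mathcal G]$ for a fixed $\sigma$-field $\mathcal G$, then $\|\eta\|_*\le\|\xi\|_*$.
\item[(b)] If $|\eta_j|\le|\xi_{N(j)}|$, then $\|\eta\|_*\le\sqrt d\,\|\xi\|_*$.
\item[(c)] If $|\xi_j|\le|\eta_j|+\epsilon|\xi_{N(j)}|$ and $\epsilon\sqrt d\le1/2$, then $\|\xi\|_*\le2\|\eta\|_*$.
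\item[(d)] If $\xi$ is standard Gaussian, or if $\xi=b(Y)$ with $Y\sim\pi$, then $\|\xi\|_*\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the conditional Jensen inequality. For (b), note that $\sum_jw_j\eta_j^2\le d\sum_iw_i'\xi_i^2$, where $w_i'=d^{-1}\sum_{j\in N(i)}w_j$ lies in $[0,1]$ and $\sum w_i'\le\sum w_j$.

Part (c) follows from (b) once we know that $\|\xi\|_*<\infty$. We may assume $\|\eta\|_*<\infty$. The hypothesis gives $|\xi|\le2|\eta|$, so $\E e^{n|\xi|^2/a^2}\le e^n$ for large $a$. Since $\sum w_j\xi_j^2\le|\xi|^2\sum w_j$, Jensen's inequality with the exponent $\sum w_j/n\le1$ yields \eqref{norm}.

For (d), integrate $e^{-V(y-\theta)}\ge e^{-V(y)+\theta\cdot b(y)-|\theta|^2/2}$ over $y$ to get the known bound $\E e^{\theta\cdot b(Y)}\le e^{|\theta|^2/2}$. So in both cases, with $\zeta$ an independent standard Gaussian,
\[
\E e^{\sum w_j\xi_j^2/4}=\E e^{\sum\sqrt{w_j/2}\,\zeta_j\xi_j}\le\E e^{\sum w_j\zeta_j^2/4}=\prod_j(1-w_j/2)^{-1/2}\le e^{\sum w_j}.\qedhere
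\]
\end{proof}

Call a vector field $G$ \emph{$L$-local} if $|G_j(x)-G_j(y)|\le L|x_{N(j)}-y_{N(j)}|$ for all $j,x,y$. The field $b$ is $1$-local. If $G$ is $L$-local, then so is $P_tG$. Moreover $G$ is $L\sqrt d$-Lipschitz, and by Lemma \ref{le:norm}(b),
\begin{equation}\label{local}
\|G(\xi)-G(\eta)\|_*\le L\sqrt d\,\|\xi-\eta\|_*.
\end{equation}

\section{The one-step error}\label{se:onestep}

This section proves the following proposition. It provides two measures such that the noise in \eqref{LMC} sends $\nu$ exactly to $\mu$, and the gradient step sends $\mu$ almost back to $\nu$.

\begin{proposition}\label{pr:onestep}
Assume (LSI), (Lip), and $h\le1/K$. There is a probability measure $\nu$ such that, with $\mu:=\nu P_h$:
\begin{enumerate}
\item[(i)] $\nu$ satisfies the log-Sobolev inequality with constant $0.99\alpha$.
\item[(ii)] There is a coupling of $Y\sim\pi$, $Z\sim\nu$, and $U\sim\mu$ with
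\[
\|U-Y\|_*\le Kh,\qquad\|U-hb(U)-Z\|_*\le Kh^2.
\]
\item[(iii)] $\oR_q(\mu^u,\pi^u)\le Kqh^2|u|$ for all $u\subset[n]$ and $2\le q\le1/(Kh)$.
\end{enumerate}
\end{proposition}

\subsection{The corrector}

\begin{lemma}\label{le:corrector}
There is a $K$-local field $F$ with $|F_j+\frac12b_j|\le K\sqrt h$ for all $j$, and
\begin{equation}\label{poisson}
P_hF+\frac1h\int_0^hP_tb\,dt=F+b.
\end{equation}
\end{lemma}

\begin{proof}
Regard $f=b_j$ as a $1$-Lipschitz function on $\R^{N(j)}$. Define
\[
f_k:=\frac12\big(P_{kh}f+P_{(k+1)h}f\big)-\int_k^{k+1}P_{th}f\,dt,\qquad F_j:=-\frac12f-\sum_{k\ge0}f_k.
\]
Each $f_k$ is the convolution of $f$ with a signed measure $m_k$ of total mass zero. We claim that
\begin{equation}\label{kernel}
\int d|m_k|\le K(1+k)^{-2},\qquad\int|y|\,d|m_k|\le K\sqrt h\,(1+k)^{-3/2}.
\end{equation}
This is clear for $k=0$. Let $g_t$ be the density of $\mathcal N(0,2thI)$ on $\R^{N(j)}$. For $k\ge1$, the remainder formula for the trapezoid rule gives
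\[
m_k=\frac12\int_k^{k+1}(t-k)(k+1-t)\,\partial_t^2g_t\,dt.
\]
Differentiation shows $|\partial_t^2g_t(y)|\le Kt^{-2}(1+|y|^2/(th))^2g_t(y)$, and \eqref{kernel} follows.

The two quantities in \eqref{kernel} bound the Lipschitz constant and the supremum norm of $f_k$, respectively. So the series converges uniformly and $F$ has the stated bounds. Since $P_hf_k=f_{k+1}$,
\[
F_j-P_hF_j=-\tfrac12(f-P_hf)-f_0=\int_0^1P_{th}f\,dt-f.\qedhere
\]
\end{proof}

Let $Y\sim\pi$. For $\theta\in[0,h]$ the map $\theta F$ is a contraction, so we can define $Y_\theta$ by
\[
Y_\theta-\theta F(Y_\theta)=Y.
\]
Let $\nu$ be the law of $Y_h$. It is a $(1-Kh)^{-1}$-Lipschitz image of $\pi$, which proves Proposition \ref{pr:onestep}(i).

Lemmas \ref{le:norm}(d) and \ref{le:corrector} give $\|F(Y)\|_*\le K$. Also $|F_j(Y_\theta)|\le|F_j(Y)|+Kh|F_{N(j)}(Y_\theta)|$, so Lemma \ref{le:norm}(c) yields
\begin{equation}\label{Ytheta}
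\|F(Y_\theta)\|_*\le K,\qquad\|Y_\theta-Y\|_*\le Kh.
\end{equation}
The curve $\theta\mapsto Y_\theta$ is Lipschitz with constant at most $4|F(Y)|$. Where it is differentiable, difference quotients give $|(\dot Y_\theta)_j-F_j(Y_\theta)|\le Kh|(\dot Y_\theta)_{N(j)}|$. By Lemma \ref{le:norm}(b,c), for a.e.\ $\theta$,
\begin{equation}\label{Ydot}
\|\dot Y_\theta\|_*\le K,\qquad\|\dot Y_\theta-F(Y_\theta)\|_*\le Kh.
\end{equation}

\subsection{Conditioning on a noisy observation}

\begin{lemma}\label{le:cond}
Let $\theta\in[0,h]$, $t\in(0,h]$, and $U=Y_\theta+\sqrt{2t}\,\xi$, with $\xi$ an independent standard Gaussian. For every $L$-local field $G$,
\[
\big\|\E[G(Y_\theta)\,|\,U]-P_tG(U)\big\|_*\le KLh.
\]
\end{lemma}

\begin{proof}
By the change of variables formula for bi-Lipschitz maps, $Y_\theta$ has density proportional to $e^{-V_\theta}J$, where
\[
V_\theta(y)=V(y-\theta F(y)),\qquad J(y)=\det(I-\theta\nabla F(y)).
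\]
Here row $i$ of $\nabla F$ is the gradient of $F_i$ where it exists, and zero elsewhere. This row depends only on $y_{N(i)}$, and $\|\nabla F\|_{\rm op}\le K$ everywhere.

Fix $j$ and put $v=N(j)$. Changing $y_v$ alters only the rows indexed by $N_2(j)$. It therefore changes $\theta\nabla F$ by a matrix of rank at most $d^2$ and norm at most $Kh$. Differentiating $\log\det$ along the segment between the two matrices shows that the oscillation of $\log J$ in $y_v$ is at most $Kh$.

Condition on $\mathcal G_j=\sigma(U,(Y_\theta)_{[n]\setminus v})$, and consider the probability measures on $\R^v$
\[
\chi_0=\mathcal N(U_v,2tI),\qquad\chi_1\propto J\chi_0,\qquad\chi_2\propto e^{-V_\theta}\chi_1.
\]
Then $\chi_2$ is the conditional law of $(Y_\theta)_v$, and $\int G_j\,d\chi_0=P_tG_j(U)$. As $|d\chi_1/d\chi_0-1|\le Kh$,
\[
\Big|\int G_j\,d(\chi_1-\chi_0)\Big|\le Kh\int|G_j-G_j(U)|\,d\chi_0\le KLh.
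\]
The measure $\chi_1$ satisfies the log-Sobolev inequality with constant $1/(4t)$. The chain rule gives $|\nabla_vV_\theta(y)|\le2|b_{N_2(j)}(y-\theta F(y))|$ a.e. Hence, by \eqref{WI},
\[
\Big|\int G_j\,d(\chi_2-\chi_1)\Big|\le4Lt\,\mathcal I(\chi_2\,|\,\chi_1)^{1/2}\le8Lh\,\E\big[|b_{N_2(j)}(Y)|^2\,\big|\,\mathcal G_j\big]^{1/2}.
\]
Add the two estimates and take the conditional expectation given $U$:
\[
\big|\E[G_j(Y_\theta)\,|\,U]-P_tG_j(U)\big|\le KLh\Big(1+\E\big[|b_{N_2(j)}(Y)|^2\,\big|\,U\big]^{1/2}\Big).
\]
Now apply Lemma \ref{le:norm}(a), then (b) twice, and then (d).
\end{proof}

\subsection{The coupling, Proposition \ref{pr:onestep}(ii)}

We join $\pi$ to $\mu$ by a curve $(m_t)_{t\in[0,2h]}$ with velocity field $v_t$. For $t\le h$, let $m_t=\pi P_t$, and put
\[
v_t(z)=\E[b(Y)\,|\,Y+\sqrt{2t}\,\xi=z],\qquad G_t=P_tb.
\]
Then $\nabla m_t=-P_t(b\pi)=-v_tm_t$, so the heat equation reads $\partial_tm_t+\nabla\cdot(v_tm_t)=0$. For $t=h+\theta$ with $0<\theta\le h$, let $m_t$ be the law of $Y_\theta+\sqrt{2h}\,\xi$, and put
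\[
v_t(z)=\E[\dot Y_\theta\,|\,Y_\theta+\sqrt{2h}\,\xi=z],\qquad G_t=P_hF,
\]
choosing a jointly measurable version. The continuity equation holds here too, by the chain rule.

Let $(\X_t)$ be given by the superposition principle. Since $\X_t\sim m_t$, Lemmas \ref{le:norm} and \ref{le:cond} together with \eqref{Ydot} give, for a.e.\ $t$,
\[
\|v_t(\X_t)\|_*\le K,\qquad\|v_t(\X_t)-G_t(\X_t)\|_*\le Kh.
\]
The first bound implies $\|\X_t-\X_0\|_*\le Kh$. By \eqref{local}, the second then implies $\|v_t(\X_t)-G_t(\X_0)\|_*\le Kh$. Equation \eqref{poisson} says that $\int_0^{2h}G_t\,dt=h(b+F)$. Integrating in $t$, we obtain
\[
\|\X_{2h}-\X_0-hb(\X_0)-hF(\X_0)\|_*\le Kh^2.
\]
Now take $Y=\X_0$ and $U=\X_{2h}$, and let $Z$ solve $Z-hF(Z)=Y$. Then
\[
U-hb(U)-Z=\big(U-Y-hb(Y)-hF(Y)\big)+h\big(b(Y)-b(U)\big)+h\big(F(Y)-F(Z)\big).
\]
By \eqref{local} and \eqref{Ytheta}, each of the three terms has norm at most $Kh^2$. \hfill\qedsymbol

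\subsection{Removing the corrector, Proposition \ref{pr:onestep}(iii)}

We will twice use the following consequence of the definitions. If $\rho,\rho'$ are equivalent and $q\ge2$, then
\begin{equation}\label{twosided}
\log\int\Big(\frac{d\rho}{d\rho'}\Big)^\lambda d\rho'\le a\lambda^2\ \text{ for }\lambda\in\{q,1-q\}\quad\Longrightarrow\quad\oR_q(\rho,\rho')\le2aq.
\end{equation}
Let $1_u$ denote the projection onto the coordinates in $u$, and set $g=1_ub$.

\emph{Step 1: a change of variables.} For $|t|\le1/2$, the image of $\pi$ under the inverse of $y\mapsto y-tg(y)$ is $e^{\Xi_t}\pi$, where
\[
\Xi_t(y)=V(y)-V(y-tg(y))+\log\det(I-t\nabla g(y)).
\]
The matrix $\nabla g$ has norm at most $1$ and rank at most $|u|$. Taylor expansion therefore gives
\[
\big|\Xi_t-t(|g|^2-\nabla\cdot g)\big|\le t^2(|g|^2+|u|)\qquad\text{a.e.}
\]
Using this at $t=h/2$ and at $t=\lambda h$, for $1\le|\lambda|\le1/(3h)$, we find
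\[
\lambda\Xi_{h/2}\le\tfrac12\Xi_{\lambda h}+\lambda^2h^2(|g|^2+|u|).
\]
Since $\int e^{\Xi_{\lambda h}}d\pi=1$, Cauchy--Schwarz and Lemma \ref{le:norm}(d) give $\int e^{\lambda\Xi_{h/2}}d\pi\le e^{5\lambda^2h^2|u|}$. By \eqref{twosided}, the measure $\pi^*:=e^{\Xi_{h/2}}\pi$ satisfies
\begin{equation}\label{pistar}
\oR_q(\pi^*,\pi)\le10qh^2|u|,\qquad2\le q\le1/(3h).
\end{equation}

\emph{Step 2: a change of drift.} Let $Y\sim\pi$ and $Z=Y_h$, and let $Y^*\sim\pi^*$ solve $Y^*-\frac h2g(Y^*)=Y$. As in \eqref{Ytheta}, $\|Y^*-Y\|_*\le Kh$. With $B$ an independent Brownian motion, define for $t\in[0,h]$
\[
\zeta:=h^{-1}1_u(Z-Y^*)=1_uF(Z)-\tfrac12g(Y^*),\qquad U_t:=Y^*+t\zeta+\sqrt2\,1_uB_t.
\]
Then $(U_h)_u\sim\mu^u$. The bound $|F_j+\frac12b_j|\le K\sqrt h$ and \eqref{local} give $\|\zeta+g(Y)\|_*\le K\sqrt h$, and then $\|U_t-Y\|_*\le K\sqrt h$. So $\Theta_t:=\zeta+g(U_t)$ satisfies $\|\Theta_t\|_*\le K\sqrt h$. It vanishes outside $u$, so Jensen's inequality in $t$ yields
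\[
\log\E\exp\Big(s\int_0^h|\Theta_t|^2dt\Big)\le Ksh^2|u|,\qquad0\le s\le1/(Kh^2).
\]
By Novikov's criterion, $\mathcal L=\exp(-\frac1{\sqrt2}\int_0^h\Theta_t\cdot dB_t-\frac14\int_0^h|\Theta_t|^2dt)$ is the density of a probability measure $\widetilde{\mathbb P}$ with respect to the original measure $\mathbb P$. Apply Cauchy--Schwarz, using that the stochastic exponential of $-\sqrt2\lambda\int\Theta\cdot dB$ has mean at most one. For $1\le|\lambda|\le1/(Kh)$ this gives
\[
\E\mathcal L^\lambda\le\Big(\E\exp\Big((\lambda^2-\lambda/2)\int_0^h|\Theta_t|^2dt\Big)\Big)^{1/2}\le e^{K\lambda^2h^2|u|}.
\]
Let $\widetilde\mu$ be the law of $U_h$ under $\widetilde{\mathbb P}$. By \eqref{twosided} and data processing, $\oR_q(\mu^u,\widetilde\mu^u)\le Kqh^2|u|$.

Under $\widetilde{\mathbb P}$, Girsanov's theorem shows that $dU_t=-g(U_t)dt+\sqrt2\,1_ud\widetilde B_t$ for a Brownian motion $\widetilde B$, with $U_0\sim\pi^*$. This is the Langevin diffusion in the coordinates $u$ with the others frozen, and it preserves $\pi$. So \eqref{pistar} and data processing give $\oR_q(\widetilde\mu^u,\pi^u)\le10qh^2|u|$. Use both estimates at order $2q$, and conclude by \eqref{triangle}. \hfill\qedsymbol

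\section{Proof of the main theorems}\label{se:main}

Both theorems follow from a dynamic estimate which holds on any graph. We state it for general $\beta$. Vertices at infinite distance from $u$ contribute zero to the sum.

\begin{theorem}\label{th:dynamic}
Assume (LSI) and (Lip). There is $K$, depending only on $d$, with the following property. Let $q\ge1$ and $0<h\le1/(Kq\beta\sqrt\kappa)$, and let $\rho_{kh}$ be the law of $X_{kh}$ started from $X_0=x\in\R^n$. Then for all $u\subset[n]$ and $kh\ge\alpha^{-1}\log(4q)$,
\[
\oR_q(\rho_{kh}^u,\pi^u)\le Kq\sum_{j=1}^n\Big(1+\frac1\kappa\Big)^{-\dist(j,u)}\Big(\kappa\beta^2h^2+\beta e^{-\alpha kh/6}\int(y_j-x_j)^2\,\pi(dy)\Big).
\]
\end{theorem}

Let us deduce Theorems \ref{th:poly} and \ref{th:exp}. Taking $u=[n]$ and $q=1$ shows that $(\rho_{kh})_k$ is tight. The LMC kernel is Feller and its transition laws are mutually equivalent. By the theorems of Krylov--Bogoliubov and Doob, there is a unique invariant law $\pi_h$, and $\rho_{kh}\to\pi_h$. Lower semicontinuity gives
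\[
\oR_q(\pi_h^u,\pi^u)\le Kq\kappa\beta^2h^2\sum_j(1+1/\kappa)^{-\dist(j,u)}=Kq\kappa\beta^2h^2\,\E|N_\Lambda(u)|,
\]
where $\Lambda$ is geometric with $\mathbb P(\Lambda\ge k)=(1+1/\kappa)^{-k}$. It is the integer part of an exponential variable of mean at most $2\kappa$. Under polynomial growth, therefore,
\[
\E|N_\Lambda(u)|\le c|u|(1+\E\Lambda^p)\le2c\,\Gamma(p+1)(2\kappa)^p|u|.
\]
Under exponential growth, $\E|N_\Lambda(u)|\le c|u|\E r^\Lambda=c|u|/(1-\kappa(r-1))$. In both cases $d\le c$, and the theorems follow.

The rest of this section proves Theorem \ref{th:dynamic}, again with $\beta=1$. Fix a nonempty $u$ and put $D_j=\dist(j,u)$. Both $\pi$ and LMC factorize over connected components. We discard the components which do not meet $u$, so that every $D_j$ is finite.

\subsection{Three inequalities for exponential means}

For a real random variable $A$, let $\M_s[A]=s^{-1}\log\E e^{sA}$ for $s\ne0$, and $\M_0[A]=\E A$. This is nondecreasing in $s\in\R$. Write $\M_s^m(\psi)=\M_s[\psi(X)]$ for $X\sim m$, and
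\[
T_s\psi(z):=\M_s[\psi(z+\sqrt{2h}\,\xi)].
\]
The next lemma contains versions of H\"older's inequality, the Gaussian Harnack inequality, and hypercontractivity. We include proofs because we need exponents of either sign.

\begin{lemma}\label{le:means}
Let $\psi$ be bounded and Borel.
\begin{enumerate}
\item[(a)] If $A$ is bounded, $B\ge0$, $s<s'$, and $\tilde s\ge|ss'|/(s'-s)$, then $\M_s[A+B]\le\M_{s'}[A]+\M_{\tilde s}[B]$.
\item[(b)] If $s<\lambda$ and $z,a\in\R^n$, then $T_s\psi(z+a)\le T_\lambda\psi(z)+\dfrac{|a|^2}{4h(\lambda-s)}$.
\item[(c)] Let $m$ satisfy the log-Sobolev inequality with constant $a_0$. If $\lambda<s$ and $s'\le s+2a_0h(s-\lambda)$, then $\M_{s'}^m(T_\lambda\psi)\le\M_s^{mP_h}(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s>0$ this is H\"older's inequality. For $s'<0$ it is H\"older's inequality in the form $\M_{|s'|}[-A]\le\M_{|s|}[-A-B]+\M_{\tilde s}[B]$. For $s\le0\le s'$, the number $\E A+\E B$ lies between the two sides.

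(b) The function $(s,z)\mapsto T_s\psi(z)$ is smooth. For $s\ne0$, let $\chi=\mathcal N(z,2hI)$, and let $\eta\propto e^{s\psi}\chi$ have mean $z+y$. Then $\nabla T_s\psi(z)=y/(2hs)$, and by \eqref{WI},
\[
\partial_sT_s\psi(z)=\frac{H(\eta\,|\,\chi)}{s^2}\ge\frac{|y|^2}{4hs^2}=h|\nabla T_s\psi(z)|^2.
\]
The inequality between the outer terms extends to $s=0$ by continuity. Parametrize the segment from $(s,z+a)$ to $(\lambda,z)$ by $[0,1]$. Along it the derivative of $T\psi$ is at least $(\lambda-s)h|\nabla T\psi|^2-a\cdot\nabla T\psi\ge-|a|^2/(4h(\lambda-s))$.

(c) By bounded a.e.\ approximation, we may assume that $\psi$ is smooth with bounded derivatives. The measure $m_t=mP_t$ has log-Sobolev constant $a_t=(a_0^{-1}+2t)^{-1}$. For $t\in[0,h]$, let
\[
\varphi_t(z)=\M_\lambda\big[\psi(z+\sqrt{2(h-t)}\,\xi)\big],\qquad s_t=\lambda+(s-\lambda)a_t/a_h,\qquad\eta_t\propto e^{s_t\varphi_t}m_t.
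\]
Then $\partial_t\varphi_t=-\Delta\varphi_t-\lambda|\nabla\varphi_t|^2$ and $\dot s_t=-2a_t(s_t-\lambda)<0$. Except at the at most one time when $s_t=0$,
\[
\frac d{dt}\M_{s_t}^{m_t}(\varphi_t)=(s_t-\lambda)\int|\nabla\varphi_t|^2d\eta_t+\frac{\dot s_t}{s_t^2}H(\eta_t\,|\,m_t)=\frac{s_t-\lambda}{s_t^2}\big(\mathcal I(\eta_t\,|\,m_t)-2a_tH(\eta_t\,|\,m_t)\big)\ge0.
\]
Compare $t=0$ with $t=h$, noting that $s_0=s+2a_0h(s-\lambda)\ge s'$.
\end{proof}

\subsection{The weights}

Put $\delta=1/(4q)$, and for $k\ge0$ define
\begin{align*}
\delta_k&=\delta e^{1.8\alpha kh},&\sigma_{k,j}&=\tfrac1{100}\big(\delta_k+\omega_k(16^{D_j}-2)\big),\\
\omega_k&=\delta e^{-4.5kh},&\tau_{k,j}&=\tfrac h{500}\big(\delta_k+\omega_k16^{D_j}\big).
\end{align*}
The growth of $\delta_k$ will come from hypercontractivity, while $\omega_k16^{D_j}$ describes a front moving away from $u$ at constant speed. Note that $\sigma_{0,j}=0$ for $j\in u$, and that all other $\sigma_{k,j}$ are positive. For $\sigma\in[0,\infty)^n$, set
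\begin{equation}\label{legendre}
\Q_\sigma(y):=\sum_j\frac{y_j^2}{\sigma_j}=\sup_{\zeta\in\R^n}\Big(2\zeta\cdot y-\sum_j\sigma_j\zeta_j^2\Big),
\end{equation}
where $0/0=0$ and $y_j^2/0=\infty$ otherwise. Let $\sigma_{k,j}^+=\sigma_{k,j}+\frac4{25}h\delta_k$.

\begin{lemma}\label{le:weights}
For all $k\ge0$ and $x,z,e\in\R^n$,
\begin{equation}\label{propagation}
\Q_{\sigma_k^+}\big(x-z-h(b(x)-b(z))+e\big)\le\Q_{\sigma_{k+1}}(x-z)+\Q_{\tau_k}(e).
\end{equation}
Moreover,
\begin{equation}\label{lower}
\delta_k+\omega_k16^{D_j}\ge\delta\,e^{\alpha kh/6}(1+\alpha)^{D_j}.
\end{equation}
\end{lemma}

\begin{proof}
We can write $b(x)-b(z)=A(x-z)$, where $A$ is symmetric, $\|A\|_{\rm op}\le1$, and $A_{ij}=0$ unless $j\in N(i)$. Indeed, for smooth $V$ take the average of the Hessian over the segment, and in general mollify and pass to a subsequential limit. Put $M=I-hA$. By \eqref{legendre}, the inequality \eqref{propagation} follows from
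\begin{equation}\label{matrix}
M\diag(\sigma_{k+1})M+\diag(\tau_k)\preceq\diag(\sigma_k^+).
\end{equation}

Let $\Pi_l$ be the projection onto $\{j:D_j=l\}$. Then $A=A_0+A_++A_+^\top$, where $A_0=\sum_l\Pi_lA\Pi_l$ and $A_+=\sum_l\Pi_{l+1}A\Pi_l$ both have norm at most $1$. With $\Omega=\diag((-1)^{D_j})$ we have $A_++A_+^\top=\frac12(A-\Omega A\Omega)$, so this matrix has norm at most $1$ as well. Let $E=\diag(4^{D_j})$. Then
\[
EAE^{-1}=A_0+4A_++\tfrac14A_+^\top
\]
has norm at most $21/4$, and its symmetric part $A+\frac98(A_++A_+^\top)$ has norm at most $17/8$. It follows that $ME^2M\preceq(1+\frac{17}4h+28h^2)E^2$. As $h\le10^{-3}$,
\begin{equation}\label{front}
\omega_{k+1}ME^2M\preceq(1-h/5)\,\omega_kE^2.
\end{equation}

Next let $a_k=\delta_k-2\omega_k$. Then $|a_k|\le\delta_k$ and $a_{k+1}-a_k\le11h\delta_k$. Since $\|M^2-I\|_{\rm op}\le3h$,
\begin{equation}\label{scalar}
a_{k+1}M^2\preceq(a_k+15h\delta_k)I.
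\end{equation}
We have $100\diag(\sigma_k)=a_kI+\omega_kE^2$ and $100\diag(\tau_k)=\frac h5(\delta_kI+\omega_kE^2)$. Adding \eqref{front} and \eqref{scalar} therefore proves \eqref{matrix}.

For \eqref{lower}, let $\vartheta=\log(1+\alpha)/\log16\in(0,1)$. The left side is at least
\[
\delta_k^{1-\vartheta}(\omega_k16^{D_j})^\vartheta=\delta(1+\alpha)^{D_j}\exp\big(kh[1.8\alpha-4.5\vartheta(1+0.4\alpha)]\big).
\]
For $\alpha\in(0,1]$ we have $(1+0.4\alpha)\log(1+\alpha)\le\sqrt{1+\alpha}\,\log(1+\alpha)\le\alpha$. Since $4.5/\log16<1.63$, the bracket is at least $\alpha/6$.
\end{proof}

\subsection{Developing the recursion}

Fix a sign $\varepsilon\in\{-1,1\}$ and a bounded Borel function $\psi$ of $x_u$. The two signs will give the two directions of the divergence. Define
\[
\phi_k(x):=\varepsilon\log\E\big[e^{\varepsilon\psi(X_{kh})}\,\big|\,X_0=x\big],\qquad\psi_k(z):=\sup_{x\in\R^n}\big(\phi_k(x)-\Q_{\sigma_k}(x-z)\big).
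\]
The Markov property gives $\phi_{k+1}(x)=T_\varepsilon\phi_k(x-hb(x))$. Because $\sigma_0$ vanishes on $u$, we have $\psi_0=\psi$. This is the only place where we use that $\psi$ depends on $x_u$ alone. For $k\ge1$, the function $\psi_k$ is bounded and lower semicontinuous.

Set
\[
s_k=\varepsilon+\delta_k,\qquad\lambda_k=\varepsilon+\delta_k/25,\qquad s_k'=s_k+1.9\alpha h\delta_k.
\]
With $\mu$ from Proposition \ref{pr:onestep}, we claim that
\begin{equation}\label{recursion}
\M_{s_{k+1}}^\mu(\psi_{k+1})\le\M_{s_k}^\mu(\psi_k)+Kh^4\sum_j\tau_{k,j}^{-1}.
\end{equation}

For any $y,z,a\in\R^n$, the definition of $\psi_k$ and Lemma \ref{le:means}(b) give
\[
T_\varepsilon\phi_k(y)\le T_\varepsilon\psi_k(z+a)+\Q_{\sigma_k}(y-z-a)\le T_{\lambda_k}\psi_k(z)+\frac{25|a|^2}{4h\delta_k}+\Q_{\sigma_k}(y-z-a).
\]
Minimizing over $a$, one coordinate at a time, we get
\[
T_\varepsilon\phi_k(y)\le T_{\lambda_k}\psi_k(z)+\Q_{\sigma_k^+}(y-z).
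\]
Let $(Y,Z,U)$ be the coupling of Proposition \ref{pr:onestep}(ii), and put $e=U-hb(U)-Z$. Take $y=x-hb(x)$ and $z=Z$, so that $y-z=x-U-h(b(x)-b(U))+e$. By \eqref{propagation},
\[
\phi_{k+1}(x)\le T_{\lambda_k}\psi_k(Z)+\Q_{\sigma_{k+1}}(x-U)+\Q_{\tau_k}(e).
\]
This holds for all $x$ at every sample point, and therefore
\begin{equation}\label{pathwise}
\psi_{k+1}(U)\le T_{\lambda_k}\psi_k(Z)+\Q_{\tau_k}(e).
\end{equation}

Since $\delta_{k+1}-\delta_k\le1.85\alpha h\delta_k$, we have $s_k'-s_{k+1}\ge\alpha h\delta_k/20$. Also $|s_k'|$ and $|s_{k+1}|$ are at most $1+2\delta_k$. Lemma \ref{le:means}(a) applied to \eqref{pathwise} thus gives
\begin{equation}\label{split}
\M_{s_{k+1}}^\mu(\psi_{k+1})\le\M_{s_k'}^\nu(T_{\lambda_k}\psi_k)+\M_{\tilde s}[\Q_{\tau_k}(e)],\qquad\tilde s:=\frac{20(1+2\delta_k)^2}{\alpha h\delta_k}.
\end{equation}
Note that $2(0.99\alpha)h(s_k-\lambda_k)=1.9008\,\alpha h\delta_k\ge s_k'-s_k$. By Proposition \ref{pr:onestep}(i) and Lemma \ref{le:means}(c), the first term on the right of \eqref{split} is at most $\M_{s_k}^\mu(\psi_k)$.

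For the second term, fix $K_0=K_0(d)$ with $\|e\|_*<K_0h^2$, and put $w_j=K_0^2h^4\tilde s/\tau_{k,j}$. Using $\tau_{k,j}\ge h\delta_k/500$ and $\delta_k\ge1/(4q)$, we find
\[
w_j\le10^4K_0^2(4q+2)^2h^2/\alpha\le1,
\]
where the last step is the assumption $h\le\sqrt\alpha/(Kq)$. So \eqref{norm} gives
\[
\M_{\tilde s}[\Q_{\tau_k}(e)]\le\frac1{\tilde s}\sum_jw_j=K_0^2h^4\sum_j\tau_{k,j}^{-1}.
\]
This proves \eqref{recursion}.

\subsection{Completing the proof of Theorem \ref{th:dynamic}}

By \eqref{lower},
\[
\sum_{k\ge0}\tau_{k,j}^{-1}\le\frac{2000q}h(1+\alpha)^{-D_j}\sum_{k\ge0}e^{-\alpha kh/6}\le\frac{Kq}{\alpha h^2}(1+\alpha)^{-D_j}.
\]
Summing \eqref{recursion} therefore yields
\begin{equation}\label{summed}
\M_{s_k}^\mu(\psi_k)\le\M_{\varepsilon+\delta}^\mu(\psi)+\frac{Kqh^2}\alpha\sum_j(1+\alpha)^{-D_j}.
\end{equation}
Now let $kh\ge\alpha^{-1}\log(4q)$. Then $\delta_k\ge1\ge4\omega_k$. Hence $s_k\ge0$ and $\sigma_{k,j}\ge(\delta_k+\omega_k16^{D_j})/200$. Take expectations in $\phi_k(x)\le\psi_k(U)+\Q_{\sigma_k}(x-U)$, and use \eqref{lower}, to get
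\[
\phi_k(x)\le\M_{s_k}^\mu(\psi_k)+Kqe^{-\alpha kh/6}\sum_j(1+\alpha)^{-D_j}\E(U_j-x_j)^2.
\]
Proposition \ref{pr:onestep}(ii) gives $\E(U_j-x_j)^2\le2\E(Y_j-x_j)^2+Kh^2$. Combining this with \eqref{summed}, and writing $\rho=\rho_{kh}$, we arrive at
\begin{equation}\label{dual}
\M_\varepsilon^\rho(\psi)\le\M_{\varepsilon+\delta}^\mu(\psi)+\mathcal E,\qquad\mathcal E:=Kq\sum_j(1+\alpha)^{-D_j}\Big(\frac{h^2}\alpha+e^{-\alpha kh/6}\E(Y_j-x_j)^2\Big).
\end{equation}

Substitute $f=e^\psi$ when $\varepsilon=1$, and $f=e^{-(1-\delta)\psi}$ when $\varepsilon=-1$. Then \eqref{dual} becomes
\[
\int f\,d\rho^u\le e^{\mathcal E}\|f\|_{L^{1+\delta}(\mu^u)},\qquad\int f\,d\mu^u\le e^{(1-\delta)\mathcal E}\|f\|_{L^{1/(1-\delta)}(\rho^u)}.
\]
These hold whenever $\log f$ is bounded, and hence for all Borel $f\ge0$ on $\R^u$. The conjugate exponents are $4q+1$ and $4q$. By duality,
\[
R_{4q+1}(\rho^u\,|\,\mu^u)\le(1+\delta)\mathcal E,\qquad R_{4q}(\mu^u\,|\,\rho^u)\le\mathcal E.
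\]
Finally, \eqref{triangle} and Proposition \ref{pr:onestep}(iii) give
\[
\oR_q(\rho^u,\pi^u)\le\oR_{2q}(\rho^u,\pi^u)\le2\oR_{4q}(\rho^u,\mu^u)+2\oR_{4q}(\mu^u,\pi^u)\le4\mathcal E+Kqh^2|u|.
\]
The last term is absorbed into $\mathcal E$, because $\alpha\le1$ and $D_j=0$ on $u$. Undoing the normalization $\beta=1$ completes the proof. \hfill\qedsymbol

\section{Proof of Corollary \ref{co:rare}}\label{se:cor}

Take $q=h^*/h\ge2$, so that $R:=\oR_q(\pi_h^u,\pi^u)\le Ch^*h|u|$. Let $L=-\log\pi^u(A)$ and $L'=-\log\pi_h^u(A)$. H\"older's inequality gives
\[
L'\ge(1-1/q)(L-R),\qquad L\ge(1-1/q)(L'-R).
\]
Hence $|L-L'|\le R+2L/q$, which is \eqref{rare}.

For \eqref{pointwise}, take $\beta=1$ and put $m=|u|$. Let $f$ be either of the densities $\pi^u$ and $\pi_h^u$. Then $f(x)e^{|x|^2/(2h)}$ is an integral of log-convex functions, so it is log-convex. For $\pi^u$ this uses (Lip), and for $\pi_h^u$ it uses that $\pi_h^u$ is a mixture of Gaussians with covariance $2hI$. In particular $\ell_f:=\log(h^{-m/2}/f)$ is locally Lipschitz. At its points of differentiability,
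\[
1\ge f(x)\int e^{-\nabla\ell_f(x)\cdot y-|y|^2/(2h)}dy>\exp\Big(-\ell_f(x)+\frac h2|\nabla\ell_f(x)|^2\Big).
\]
So $\ell_f\ge0$, and $\sqrt{\ell_f}$ is $h^{-1/2}$-Lipschitz. On the cube $A$ with center $x$ and side $h^{3/2}$, we thus have $|\ell_f-\ell_f(x)|\le h(\ell_f(x)+2m)$. It follows that
\[
\Big|-\log\int_Af-\ell_f(x)-m\log\frac1h\Big|\le h(\ell_f(x)+2m).
\]
Write $\ell=\ell_{\pi^u}(x)$ and $\ell'=\ell_{\pi_h^u}(x)$, and apply \eqref{rare} to this cube. We obtain
\[
|\ell-\ell'|\le C''h\Big(\ell+m\log\frac1h\Big)+h|\ell-\ell'|,
\]
with $C''$ depending only on $(C,h^*)$. Absorb the last term and substitute $\ell=\frac m2\log\frac1h-\log\pi^u(x)$ to get \eqref{pointwise}. \hfill\qedsymbol

\end{document}
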